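\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{prp}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\RS}{\mathfrak{R}_{\mathcal{S}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Hold-out Proof of the Generalization Error Bound for\\ Adversarial Training with a Rejection Option}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of a corrected form of the generalization error bound of Kato, Cui, and Fukuhara for \emph{adversarial training with a rejection option} (ATRO).
A correction is unavoidable: we show that the printed inequality can fail with probability one, even when the loss is truncated to $[0,1]$.
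The usual proof of such a bound symmetrizes with a ghost sample, applies McDiarmid's inequality twice, and invokes Talagrand's contraction lemma.
We instead read the Rademacher signs as a split of the sample, select a hypothesis on one part, and test it on the other.
Contraction then follows from flipping one sign, and Hoeffding's lemma for a single random variable is the only concentration result that we quote.
The bound covers all the linear models and surrogate losses of the original theorem, and its leading constant is optimal.
\end{abstract}

\section{Introduction}
A classifier that faces \emph{adversarial examples} can be protected by \emph{adversarial training}, which fits it to worst-case perturbations of the data \citep{madry}.
It can also be given a \emph{rejection option}, which lets it abstain at a fixed cost \citep{cortes}.
\citet{kato} combine the two under the name ATRO.
Their main theorem (Theorem~1 there) bounds the adversarial surrogate risk of linear models by the empirical risk, two non-adversarial Rademacher complexities, a perturbation term, and a confidence term.

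However, that theorem is false as printed, so its literal statement has no proof.
The complexity terms lack a factor of $2$.
In addition, the statement concerns an unbounded loss but ignores its scale, whereas the proof concerns the loss truncated at $1$.
The textbook repair rests on the Rademacher bound for bounded losses \citep{bm,mohri}.
That bound requires a ghost sample, McDiarmid's inequality for the largest deviation, McDiarmid's inequality again for the empirical complexity, and a union bound.
The contraction lemma \citep{lt}, usually proved by induction over the sample, then removes the loss.

We make two contributions.
First, we prove the corrected theorem with no ghost sample, martingale inequality, union bound, or induction.
The result is at least as sharp as the textbook repair in every term, and it also applies to the untruncated loss.
Second, we give counterexamples showing that the factor of $2$ and some dependence on the scale of the loss are necessary.

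Our argument builds on earlier work as follows.
\citet{kato} handle the perturbation by the computation of \citet{yin}.
The shortest treatment we know is that of \citet{khim} and \citet{awasthi}, which splits off the perturbation by subadditivity of the supremum. We reuse it, once for each label.
All three of those papers obtain their risk bounds from the textbook argument above, and this is the part that we replace.
Sample splitting underlies the maximum discrepancy \citep{bbl}, the permutational Rademacher complexity \citep{tolstikhin}, and the split-sample hypothesis spaces of \citet{syrgkanis}.
Controlling an average of hold-out errors by convexity is an idea from cross-validation \citep{blum}.
For nonnegative unbounded losses, \citet{eshima} obtain a Rademacher bound under a moment condition from a one-sided McDiarmid-type inequality.
We do not know an earlier source for our proofs of Lemmas~\ref{lmm:holdout} and~\ref{lmm:flip}, although the statement of Lemma~\ref{lmm:flip} is a special case of the contraction lemma.

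\section{Problem Setting}
We work in the setting of \citet{kato}.
The sample $\mathcal{S}=(z_1,\dots,z_n)$ consists of independent copies $z_i=(\bm{x}_i,y_i)$ of a random pair $z=(\bm{x},y)\in\mathbb{R}^d\times\{-1,+1\}$.
Fix a rejection cost $c\in(0,1/2)$, constants $\alpha,\beta,\varepsilon,W>0$, and $p,q\in[1,\infty]$ with $1/p+1/q=1$.

\subsection{Linear-in-parameter Models}
The rejection function is $r(\bm{x})=\ip{\bm{x}}{\bm{\theta}}$ and the classifier is $f(\bm{x})=\ip{\bm{x}}{\bm{\gamma}}$.
Put $\bm{\zeta}(y):=y\bm{\theta}-\bm{\gamma}$, and let $\Theta$ be the set of pairs $(r,f)$ with $\|\bm{\zeta}(y)\|_p\le W$ for both labels.
Since $2\bm{\theta}=\bm{\zeta}(1)-\bm{\zeta}(-1)$ and $-2\bm{\gamma}=\bm{\zeta}(1)+\bm{\zeta}(-1)$, these pairs also satisfy $\|\bm{\theta}\|_p,\|\bm{\gamma}\|_p\le W$.

\subsection{Adversarial Surrogate Loss}
Under an $\ell_\infty$ attack of radius $\varepsilon$, the two worst-case scores are
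\begin{equation}
\label{eq:scores}
\begin{aligned}
u(z)&:=\max_{\|\bm{x}'-\bm{x}\|_\infty\le\varepsilon}\big(r(\bm{x}')-yf(\bm{x}')\big)=y\ip{\bm{x}}{\bm{\zeta}(y)}+\varepsilon\|\bm{\zeta}(y)\|_1,\\
v(z)&:=\max_{\|\bm{x}'-\bm{x}\|_\infty\le\varepsilon}\big(-r(\bm{x}')\big)=-\ip{\bm{x}}{\bm{\theta}}+\varepsilon\|\bm{\theta}\|_1;
\end{aligned}
\end{equation}
see Appendix~\ref{appdx:scores}.
Let $\Phi,\Psi:\mathbb{R}\to[0,\infty)$ be nondecreasing and $L$-Lipschitz.
For a truncation level $M\in(0,\infty]$, define
\[
\widetilde{\mathcal{L}}_M(r,f;z):=\min\Big\{\Phi\Big(\frac{\alpha}{2}u(z)\Big)+c\Psi\big(\beta v(z)\big),\ M\Big\}.
\]
We write $\widetilde{R}_M(r,f)$ for its expectation and $\widehat{\widetilde{R}}_M(r,f)$ for its average over $\mathcal{S}$.
The statement of the original theorem uses $M=\infty$, and its proof uses $M=1$.

\begin{remark}[Conventions]
\citet{kato} also require $\Phi$ and $\Psi$ to be convex and to dominate a step function. Our proof needs neither property, and our counterexamples have both.
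Their closed form for $v$ has $\bm{\gamma}$ in place of $\bm{\theta}$. All our results hold with either version.
\end{remark}

\subsection{Rademacher Complexity}
With $\bm{\sigma}$ uniform on $\{-1,+1\}^n$, let $\RS(\mathcal{H}):=\frac1n\E_{\bm{\sigma}}\sup_{h\in\mathcal{H}}\sum_{i=1}^n\sigma_ih(z_i)$, which is the normalization of \citet{kato}.
The two complexities in their theorem are
\[
\Rad_1:=\RS\big(\{z\mapsto\ip{\bm{x}}{\bm{\zeta}(y)}:\|\bm{\zeta}(\pm1)\|_p\le W\}\big),\qquad
\Rad_2:=\RS\big(\{z\mapsto\ip{\bm{x}}{\bm{w}}:\|\bm{w}\|_p\le W\}\big).
\]

\section{Generalization Error Bounds for ATRO}
This section first explains why the printed bound has to be changed. We then state the corrected bound and compare the two.

\subsection{Motivation of the Correction}
The printed theorem asserts that, with probability at least $1-\delta$, the gap $\widetilde{R}_\infty-\widehat{\widetilde{R}}_\infty$ is bounded throughout $\Theta$ by
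\[
\Delta:=\frac{\alpha L}{2}\Rad_1+\beta cL\,\Rad_2+\frac{2\varepsilon Wd^{1/q}}{\sqrt n}+\sqrt{\frac{\log(1/\delta)}{2n}}.
\]

\begin{prp}
\label{prp:counter}
Let $\Phi(t)=\Psi(t)=\max\{1+t,0\}$ and $L=W=\beta=p=1$.
\begin{enumerate}
\item[(i)] Let $n\ge3$, $\alpha=2$, and $c=\varepsilon=1/n$. There are a dimension $d$ and a distribution such that, for every sample, $\Rad_1=\Rad_2\le\frac12+\frac{1}{2\sqrt n}$ and some pair in $\Theta$ has $\widetilde{R}_M-\widehat{\widetilde{R}}_M\ge1-\frac3n$ for all $M\in[1,\infty]$.
\item[(ii)] Let $n$ be odd and $d=1$. There is a distribution such that, for every sample and all $\alpha,\varepsilon,c$, we have $\Rad_1=\Rad_2=0$ and some pair in $\Theta$ has $\widetilde{R}_\infty-\widehat{\widetilde{R}}_\infty\ge\frac{\alpha\varepsilon}{4n}$.
\end{enumerate}
\end{prp}

Appendix~\ref{appdx:counter} contains both constructions.
In (i), with $n=100$ and $\delta=0.05$, the gap is always at least $0.97$, while $\Delta<0.7$.
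As $n\to\infty$ with $\delta$ fixed, these two estimates tend to $1$ and $1/2$.
Thus no bound $\kappa\Delta$ with $\kappa<2$ is valid, with or without truncation at $1$.
In (ii), $\Delta$ does not depend on $\alpha$, so no constant multiple of $\Delta$ is valid for the untruncated loss.

\subsection{Corrected Bound for Linear-in-parameter Models}
We say that a function $h$ has \emph{scale} $B>0$ if $\mu(h):=\E h(z)$ is finite and
\begin{equation}
\label{eq:scale}
\E\exp\big(\lambda(\mu(h)-h(z))\big)\le\exp(\lambda^2B^2/8)\qquad\text{for all }\lambda>0.
\end{equation}
Hoeffding's lemma \citep{hoeffding} states that \eqref{eq:scale} holds whenever $h(z)$ lies in an interval of length $B$.

\begin{thm}
\label{thm:main}
Let $M\in(0,\infty]$, and suppose that $\widetilde{\mathcal{L}}_M(r,f;\cdot)$ has scale $B$ for every $(r,f)\in\Theta$. For $M=1$, this holds with $B=1$ under every distribution.
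Let $\delta\in(0,1)$. With probability at least $1-\delta$, every $(r,f)\in\Theta$ satisfies
\begin{equation}
\label{eq:main}
\begin{aligned}
\widetilde{R}_M(r,f)\le\widehat{\widetilde{R}}_M(r,f)&+\alpha L\,\Rad_1+2\beta cL\,\Rad_2\\
&+\Big(\frac{\alpha}{\sqrt2}+\beta c\Big)L\,\frac{\varepsilon Wd^{1/q}}{\sqrt n}+B\sqrt{\frac{\log(1/\delta)}{n}}.
\end{aligned}
\end{equation}
\end{thm}

Appendix~\ref{appdx:main} gives the complete proof.

\begin{remark}[Untruncated Loss]
For $h\ge0$, the inequality $e^{-t}\le1-t+t^2/2$ for $t\ge0$ gives $\E e^{-\lambda h}\le\exp(-\lambda\mu(h)+\lambda^2\E h^2/2)$, as in \citet{maurer}.
Hence Theorem~\ref{thm:main} applies to $M=\infty$ with any positive $B\ge2\sup_\Theta(\E\widetilde{\mathcal{L}}_\infty^2)^{1/2}$.
This supremum is finite whenever $\E\|\bm{x}\|_q^2<\infty$, so the inputs need not be bounded.
\end{remark}

\begin{remark}[Comparison with the Printed Bound]
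The last display in the proof of \citet{kato}, combined with their Lemma~1, gives the perturbation term the coefficient $\alpha L/2+\beta cL$. The printed coefficient $2$ follows from this when $\alpha L/2+\beta cL\le2$.
In that range, and for the loss truncated at $1$, the remainder in \eqref{eq:main} is at most $2\Delta$.
Proposition~\ref{prp:counter}(i) lies in the same range, so $2$ is exactly the smallest factor by which $\Delta$ must be multiplied there.
The same example shows that the coefficient $\alpha L$ of $\Rad_1$ cannot be lowered by any constant factor.
We do not claim that the last two coefficients in \eqref{eq:main} are individually optimal.
\end{remark}

\begin{remark}[Comparison with the Textbook Repair]
For $M=1$, inserting the estimates of \citet{kato} into the standard bound \citep[Theorem~3.3]{mohri} gives the same two complexity terms as \eqref{eq:main}.
It gives the larger perturbation coefficient $(\alpha+2\beta c)L$ and the confidence term $3\sqrt{\log(2/\delta)/(2n)}$, which is more than twice ours.
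\end{remark}

\section{Conclusion}
The generalization error bound for ATRO is false with its printed constants, and it holds in the form of Theorem~\ref{thm:main}.
The proof uses two observations about maximizers.
A maximizer chosen on one part of the sample is independent of the other part, and a maximizer of a signed sum responds monotonically to each sign.
The first replaces symmetrization and both uses of McDiarmid's inequality, and the second replaces the inductive proof of contraction.

\appendix

\section{Derivation of Equation (\ref{eq:scores})}
\label{appdx:scores}
This computation is standard \citep{yin}.
Maximizing each coordinate separately gives
\[
\max_{\|\bm{x}'-\bm{x}\|_\infty\le\varepsilon}\ip{\bm{x}'}{\bm{w}}=\ip{\bm{x}}{\bm{w}}+\varepsilon\|\bm{w}\|_1.
\]
Take $\bm{w}=\bm{\theta}-y\bm{\gamma}=y\bm{\zeta}(y)$ for $u$, and $\bm{w}=-\bm{\theta}$ for $v$.

\section{Proof of Theorem~\ref{thm:main}}
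\label{appdx:main}
In both lemmas, $\mathcal{H}$ is a finite nonempty class of real functions, and ties between maximizers are broken by a fixed ordering of $\mathcal{H}$.

\begin{lmm}
\label{lmm:holdout}
If every $h\in\mathcal{H}$ has scale $B$, then with probability at least $1-\delta$, every $h\in\mathcal{H}$ satisfies
\[
\mu(h)-\frac1n\sum_{i=1}^nh(z_i)\le2\RS(\mathcal{H})+B\sqrt{\frac{\log(1/\delta)}{n}}.
\]
\end{lmm}

\begin{proof}
For each $\bm{\sigma}$, hold out the indices $I:=\{i:\sigma_i=+1\}$, and let $h_{\bm{\sigma}}\in\mathcal{H}$ maximize
\[
A_{\bm{\sigma}}(h):=|I|\,\mu(h)-\sum_{i\notin I}h(z_i).
\]
Let $D_{\bm{\sigma}}:=\sum_{i\in I}\big(\mu(h_{\bm{\sigma}})-h_{\bm{\sigma}}(z_i)\big)$ be its deviation on the held-out points, so that $A_{\bm{\sigma}}(h_{\bm{\sigma}})=\sum_i\sigma_ih_{\bm{\sigma}}(z_i)+D_{\bm{\sigma}}$.
Each index is held out with probability $1/2$. Therefore, for every sample and every $h\in\mathcal{H}$,
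\begin{equation}
\label{eq:pathwise}
\frac12\sum_{i=1}^n\big(\mu(h)-h(z_i)\big)=\E_{\bm{\sigma}}A_{\bm{\sigma}}(h)\le\E_{\bm{\sigma}}A_{\bm{\sigma}}(h_{\bm{\sigma}})\le n\RS(\mathcal{H})+\E_{\bm{\sigma}}D_{\bm{\sigma}}.
\end{equation}
For fixed $\bm{\sigma}$, the function $h_{\bm{\sigma}}$ depends only on $(z_i)_{i\notin I}$.
Given these points, the $|I|$ terms of $D_{\bm{\sigma}}$ are independent, so \eqref{eq:scale} gives $\E_{\mathcal{S}}\exp(\lambda D_{\bm{\sigma}}-\lambda^2B^2|I|/8)\le1$.
Averaging over $\bm{\sigma}$ and using Jensen's inequality with $\E_{\bm{\sigma}}|I|=n/2$, we obtain
\[
\E_{\mathcal{S}}\exp\big(\lambda\E_{\bm{\sigma}}D_{\bm{\sigma}}-\lambda^2B^2n/16\big)\le1.
\]
Take $\lambda=\frac4B\sqrt{\log(1/\delta)/n}$. By Markov's inequality, with probability at least $1-\delta$,
\[
\E_{\bm{\sigma}}D_{\bm{\sigma}}\le\frac{\lambda B^2n}{16}+\frac{\log(1/\delta)}{\lambda}=\frac B2\sqrt{n\log(1/\delta)}.
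\]
Substitute this into \eqref{eq:pathwise} and multiply by $2/n$.
\end{proof}

\begin{lmm}
\label{lmm:flip}
If $\varphi:\mathbb{R}\to\mathbb{R}$ is nondecreasing and $\Lambda$-Lipschitz, then $\RS(\varphi\circ\mathcal{H})\le\Lambda\RS(\mathcal{H})$.
\end{lmm}

\begin{proof}
We may assume that $\varphi$ is strictly increasing, by considering $\varphi(t)+\eta t$ and letting $\eta\downarrow0$.
Let $g_{\bm{\sigma}}\in\mathcal{H}$ maximize $\sum_j\sigma_j\varphi(g(z_j))$.
Suppose that $\bm{\sigma}$ and $\bm{\sigma}'$ differ only in that $\sigma_i=+1$ and $\sigma_i'=-1$.
Add the inequalities saying that $g_{\bm{\sigma}}$ is at least as good as $g_{\bm{\sigma}'}$ for $\bm{\sigma}$, and conversely for $\bm{\sigma}'$, as in the usual proof that subgradients are monotone.
All terms with $j\ne i$ cancel, leaving $\varphi(g_{\bm{\sigma}}(z_i))\ge\varphi(g_{\bm{\sigma}'}(z_i))$.
Hence $g_{\bm{\sigma}}(z_i)\ge g_{\bm{\sigma}'}(z_i)$, and so
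\[
\varphi(g_{\bm{\sigma}}(z_i))-\varphi(g_{\bm{\sigma}'}(z_i))\le\Lambda\big(g_{\bm{\sigma}}(z_i)-g_{\bm{\sigma}'}(z_i)\big).
\]
Averaging over all such pairs gives $\E_{\bm{\sigma}}[\sigma_i\varphi(g_{\bm{\sigma}}(z_i))]\le\Lambda\E_{\bm{\sigma}}[\sigma_ig_{\bm{\sigma}}(z_i)]$.
Summed over $i$, the left side equals $n\RS(\varphi\circ\mathcal{H})$ and the right side is at most $\Lambda n\RS(\mathcal{H})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First let $(r,f)$ range over a finite subset of $\Theta$, and let $\mathcal{H}$, $\mathcal{U}$, and $\mathcal{V}$ be the resulting classes of losses $\widetilde{\mathcal{L}}_M$, scores $u$, and scores $v$.
Apply Lemma~\ref{lmm:flip} to $t\mapsto\min\{t,M\}$, split the supremum of the sum, and apply the lemma to $t\mapsto\Phi(\alpha t/2)$ and $t\mapsto c\Psi(\beta t)$. This gives
\[
\RS(\mathcal{H})\le\frac{\alpha L}{2}\RS(\mathcal{U})+\beta cL\,\RS(\mathcal{V}).
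\]
We next separate the offsets in \eqref{eq:scores}, following \citet{khim} and \citet{awasthi}.
By H\"older's inequality, $\varepsilon\|\bm{\zeta}(\pm1)\|_1$ and $\varepsilon\|\bm{\theta}\|_1$ lie in $[0,K]$, where $K:=\varepsilon Wd^{1/q}$.
For any index set $J$,
\[
\E_{\bm{\sigma}}\max_{0\le b\le K}\,b\sum_{i\in J}\sigma_i=\frac K2\,\E_{\bm{\sigma}}\Big|\sum_{i\in J}\sigma_i\Big|\le\frac K2\sqrt{|J|}.
\]
For $\mathcal{U}$, use this on the sets $J_\pm:=\{i:y_i=\pm1\}$, which satisfy $\sqrt{|J_+|}+\sqrt{|J_-|}\le\sqrt{2n}$. For $\mathcal{V}$, use it on all indices.
Since $(\sigma_iy_i)_i$ and $-\bm{\sigma}$ have the same distribution as $\bm{\sigma}$, we get
\[
\RS(\mathcal{U})\le\Rad_1+\frac{K}{\sqrt{2n}},\qquad\RS(\mathcal{V})\le\Rad_2+\frac{K}{2\sqrt n}.
\]
Lemma~\ref{lmm:holdout} now shows that \eqref{eq:main} holds on the finite subset with probability at least $1-\delta$.

Finally, take increasing finite subsets whose union is dense in $\Theta$.
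The events that \eqref{eq:main} holds on them decrease, so their intersection has probability at least $1-\delta$.
The loss is nonnegative and continuous in $(\bm{\theta},\bm{\gamma})$.
Thus $\widehat{\widetilde{R}}_M$ is continuous and, by Fatou's lemma, $\widetilde{R}_M$ is lower semicontinuous.
On the intersection, \eqref{eq:main} therefore extends to all of $\Theta$.
\end{proof}

\section{Proof of Proposition~\ref{prp:counter}}
\label{appdx:counter}

\begin{proof}
(i) We embed the familiar class of indicators of small sets into a linear model.
Index the coordinates by the subsets $A\subset\{1,\dots,n^2\}$ with $|A|\le n$.
Draw $k$ uniformly from $\{1,\dots,n^2\}$, let $x_A=1$ if $k\in A$ and $x_A=0$ otherwise, and let $y=+1$.
For each $A$, the quantity $|\sum_i\sigma_ix_{i,A}|$ is at most the larger of the number of plus signs and the number of minus signs, which is $(n+|\sum_i\sigma_i|)/2$. Hence
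\[
\Rad_1=\Rad_2=\frac1n\E_{\bm{\sigma}}\max_A\Big|\sum_{i=1}^n\sigma_ix_{i,A}\Big|\le\frac12+\frac{1}{2\sqrt n}.
\]
Given a sample generated by $k_1,\dots,k_n$, put $A=\{k_1,\dots,k_n\}$.
Let $\bm{\theta}=\bm{0}$, and let $\bm{\gamma}$ be the unit vector of coordinate $A$.
This pair belongs to $\Theta$, and its untruncated loss is $1-x_A+2/n$.
(With $\bm{\gamma}$ in place of $\bm{\theta}$ in $v$, it is $(1+1/n)(1-x_A+1/n)$.)
In either case, the loss is at most $2/n$ at every sample point.
It is at least $1$ on the event $x_A=0$, which has probability at least $1-1/n$.
The gap is therefore at least $1-3/n$ for every $M\ge1$.

(ii) Let $x=0$ and let $y$ be uniform, so that $\Rad_1=\Rad_2=0$.
Since $n$ is odd, some label $y^*$ has sample frequency at most $\frac12-\frac1{2n}$.
Take $\theta=y^*/2$ and $\gamma=-1/2$, so that $\zeta(y^*)=1$ and $\zeta(-y^*)=0$.
The untruncated loss is a constant plus $\frac{\alpha\varepsilon}{2}\mathbf{1}\{y=y^*\}$, and so the gap is at least $\frac{\alpha\varepsilon}{4n}$.
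\end{proof}

\end{document}
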